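# A Linear Time Approximation Scheme for Projective Clustering of Arbitrary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective clustering fits $k$ flats of dimension $j$ to $n$ points in $\mathbb R^d$. For general $k$ and $j$, known approximation schemes either need time $n^{g(k,j,\epsilon)}$ or assume small integer coordinates. We show that many solutions, each failing on a different part of the data, can be merged into one solution that fails nowhere. This gives a $(1+\epsilon)$-approximation in time $f(k,j,\epsilon)\,nd$ for arbitrary real points, with exactly $k$ flats and no discarded points.

## 1 Introduction

Projective clustering, also called subspace clustering, is the common generalization of $k$-means and PCA. Given $x_1,\dots,x_n\in\mathbb R^d$, it looks for a solution $C=(F_1,\dots,F_k)$, made of flats of dimension $j$, that minimizes
$$
\mathrm{cost}(C)=\Big(\sum_i \mathrm{dist}(x_i,C)^p\Big)^{1/p},\qquad \mathrm{dist}(x,C)=\min_c\mathrm{dist}(x,F_c).
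$$
For $p=\infty$ the cost is the largest distance. In the affine variant the flats are arbitrary, and in the linear variant they contain the origin. When $k$ is part of the input it is NP-hard to decide whether the optimum is zero, even for lines in the plane (Megiddo and Tamir 1982). One therefore treats $k$ and $j$ as constants.

Linear time approximation schemes are known for $j=0$ (Kumar, Sabharwal, and Sen 2010) and for $k=1$ (Shyamalkumar and Varadarajan 2012). Near-linear schemes are known for lines (Agarwal, Procopiuc, and Varadarajan 2005; Feldman, Fiat, and Sharir 2006). The latter rest on coresets, which are small subsets that preserve the cost of every solution. This route ends at two planes in $\mathbb R^3$, where Har-Peled (2004) showed that small coresets do not exist. He gave a special near-linear algorithm for that case with $p=\infty$, and left the general case open.

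Some algorithms for general $k$ and $j$ have an exponent of $n$ that grows with $k$, $j$ and $1/\epsilon$. These include Har-Peled and Varadarajan (2002) for $p=\infty$, and Deshpande et al. (2006), with time $d(n/\epsilon)^{O(kj^3/\epsilon)}$ for $p=2$. Others are fast but return more than $k$ flats (Feldman et al. 2007), or discard a fraction of the points (Ding and Xu 2012). The closest results are near-linear schemes for integer coordinates of polynomial magnitude (Edwards and Varadarajan 2005; Varadarajan and Xiao 2012). Their coresets, like the later ones of Feldman, Schmidt, and Sohler (2020) and Tukan et al. (2022), grow as a power of the bit length, with an exponent that depends on $k$ and $j$. To our knowledge it has remained open whether near-linear time is possible without an assumption on the coordinates.

We show that linear time is possible. The algorithm does not try to preserve the cost of every solution. It computes a constant number of solutions from small samples, so that each is nearly optimal apart from some exceptional points, and each point is exceptional only a few times. It then merges them into a single solution, without looking at the data again.

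The result holds for every finite $p\ge1$ in any dimension. In fixed dimension it also holds for $p=\infty$, which includes covering by $k$ slabs, and for mixed linear regression with no assumption on the data.

## 2 The Merging Method

Below, $M$ is a large number that does not depend on $n$, and $B$ is a small power of $n$. Their values are given in the Appendix.

1. In the affine variant, append the coordinate $b=4\max_i\|x_i\|/\epsilon$ to every point and increase $j$ by one. The problem is now linear.
2. If $p$ is finite, find a subspace of constant dimension that contains a nearly optimal solution. Keep the projection of each point on it, and the distance of the point from it.
3. Give every point weight 1. For $t=1,\dots,M$, draw a weighted sample of sublinear size and search it exhaustively. This gives a solution $C_t$ and a set $O_t$ of exceptions that holds at most a $1/B$ fraction of the weight. Multiply the weights in $O_t$ by $B$.
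4. Select a subfamily of $C_1,\dots,C_M$ and compute a solution $C^*$ such that every point $x$ of the space satisfies
$$\mathrm{dist}(x,C^*)\le(1+\epsilon)\,\mathrm{dist}(x,C_t)$$
for almost all $C_t$ in the subfamily.
5. Return $C^*$, converted back to flats if Step 1 was used.

The new ingredient is Step 4. It relies on Ramsey's theorem, so $M$ is enormous and the method is not meant for practical use. What it settles is the dependence of the running time on the size of the data.

## 3 Correctness of the Merging Method

Time is measured on a real RAM with random sampling. Arithmetic, comparisons, square roots, and $p$th powers and roots have unit cost. The three parts of the following theorem are Corollaries 1–3 in the Appendix.

**Theorem.** Let $0<\epsilon\le 1$. Each of the following problems has a randomized algorithm that, on every real input, returns a solution of cost at most $(1+\epsilon)$ times the optimum with probability at least $2/3$.

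1. Affine or linear projective clustering with $1\le p<\infty$, in time $f(k,j,\epsilon,p)\,nd$.
2. Affine or linear projective clustering with $p=\infty$, in time $f(k,j,\epsilon,d)\,n$.
3. Mixed linear regression with $1\le p\le\infty$, in time $f(k,d,\epsilon,p)\,n$. Here the data are pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, a solution is $u_1,\dots,u_k\in\mathbb R^d$, and the cost is the $\ell_p$ norm of the errors $\min_c|y_i-u_c^Tx_i|$.

The failure probability can be reduced by repeating the algorithm and keeping the best solution. For fixed $p$, our bound on $f$ in Part 1 is a tower of exponentials of height $j+O(1)$, topped by a polynomial in $k,j,1/\epsilon$. We do not know whether a single exponential suffices, or whether $f$ in Part 2 can be made polynomial in $d$.

## 4 An Example

The following variant of Har-Peled's construction shows what Step 4 has to do. Let $Q$ be large and let $M\ge3$ be odd. In $\mathbb R^3$, with coordinates $(\xi_1,\xi_2,\xi_3)$, take the points
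$$x_i=\big(Q^{\,i+1/2},\;Q^{\,M-i+3/2},\;0\big),\qquad i=1,\dots,M.$$
Let $C_t$ consist of the planes $\xi_3=Q^{-t}\xi_1$ and $\xi_3=Q^{\,t-M-1}\xi_2$. Up to a factor of $\sqrt2$,
$$\mathrm{dist}(x_i,C_t)=Q^{1/2-|i-t|}.$$

Thus $C_t$ is close to every point except $x_t$. Any subset that omits $x_t$ badly underestimates the largest distance to $C_t$.

The obvious ways of combining these solutions fail. No $C_t$ fits all the points. Taking the median slope of each plane returns $C_{(M+1)/2}$, and the average slopes are even farther from the middle point. However, the first plane of $C_M$ and the second plane of $C_1$ together fit every point.

Here each sequence of slopes changes geometrically, and the right choice is the end at which it accumulates. The Appendix shows that every long sequence of solutions has a subsequence with a similar structure, in suitable coordinates.

## Appendix: correctness of the merging method

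Several parts of the proof have earlier sources. Lemma 1 is a simultaneous version of a theorem of Pór (2018) on vector sequences, and we give a direct proof. The reweighting in Step 3 follows Clarkson (1995). Replacing a nearly unanimous vote by a single hypothesis is an idea from proper learning (Bousquet et al. 2020). Dimension reduction of the kind in Step 2 is due to Deshpande and Varadarajan (2007), and our proof follows an argument of Sohler and Woodruff (2018). He, Wan, and Schweitzer (2019) append a large constant coordinate to reduce centered PCA to uncentered PCA. Lemma 7 is a pointwise form of that reduction.

Besides Hoeffding's inequality, we use three results without proof.

**Theorem (Ramsey; Erdős and Rado 1952).** For all $u,c,L$ there is $M$ such that every $c$-coloring of the $u$-subsets of $\{1,\dots,M\}$ has an $L$-set whose $u$-subsets share one color. One can take for $M$ a tower of height $u+O(1)$ topped by a polynomial in $u,c,L$.

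**Theorem (Erdős and Szekeres 1935).** Every sequence of $L^2$ distinct reals has a monotone subsequence of length $L$.

**Theorem (Shyamalkumar and Varadarajan 2012).** For $1\le p<\infty$, a randomized algorithm running in time $f_0(K,\eta,p)\,nd$ finds a subspace $U$ of dimension $K$ such that, with probability at least $1/2$, the sum $\sum_i\mathrm{dist}(x_i,U)^p$ is within a factor $1+\eta$ of its minimum over such subspaces.

### Notation

Through Theorem 1 we consider the linear variant, with $1\le j<d$ and $0<\epsilon\le1$. A subspace of smaller dimension is extended to dimension $j$ by a fixed rule, which increases no distance.

To accommodate Step 2, each point has an offset $h_i\ge0$. Put
$$\delta_i(F)=\sqrt{\mathrm{dist}(x_i,F)^2+h_i^2},\qquad \delta_i(C)=\min_c\delta_i(F_c).$$
The cost of $C$ is the $\ell_p$ norm of $(\delta_i(C))_i$. Its minimum, which exists by compactness, is $\mathrm{OPT}$.

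**Definition.** A sequence of vectors $(v_t)_{t\in I}$ is *$Q$-separated* if it lies in a subspace $V$ whose linear functions have a basis $g_1,\dots,g_\rho$ such that all $g_a(v_t)$ are nonzero and
$$
\left|\frac{g_{a+1}(v_{t'})}{g_a(v_{t'})}\right|\ \ge\ Q\left|\frac{g_{a+1}(v_t)}{g_a(v_t)}\right|
\qquad\text{for all } a<\rho \text{ and all } t<t' \text{ in } I. \tag{1}
$$

### Merging

**Lemma 1.** For all positive integers $K,D,m$ and $Q\ge2$ there is $M$ with the following property. For any $K$ sequences of $M$ nonzero vectors in $\mathbb R^D$, there is a set $I$ of $m$ indices on which all $K$ sequences are $Q$-separated.

**Proof.** Consider one sequence, a number $\rho$, and $\rho+2$ increasing indices. For $1\le a<\rho$, let $r,t,t',s$ be the indices in positions $a,\dots,a+3$. For two of these four, let $[\cdot,\cdot]$ be the $\rho$-dimensional volume of the parallelepiped spanned by their vectors and by the vectors of the $\rho-2$ indices outside the four. The indices *pass test $a$* if
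$$[r,t']\,[t,s]\ \ge\ Q\,[r,t]\,[t',s]. \tag{2}$$

Color each set of $D+2$ indices by recording two numbers for each sequence:

- the largest $\rho$ such that its first $\rho$ vectors are independent;
- the first test failed by its first $\rho+2$ indices, or 0 if none fails.

There are at most $D^{2K}$ colors. Take a monochromatic set of size $m+(2Q+2)^2+3D+2$, and delete its last $D+2$ elements to get $J$. Every subset of $J$ of size at most $D+2$ is an initial segment of a set with the common color.

Fix one sequence, with recorded numbers $(\rho,a)$. Within $J$, any $\rho$ of its vectors are independent and any $\rho+1$ are dependent. They therefore span a space $V$ of dimension $\rho$. The volumes in (2) are absolute values of determinants in an orthonormal basis of $V$.

We claim that $a=0$. Otherwise all $(\rho+2)$-subsets of $J$ fail test $a$. Fix the first $a-1$ and the last $\rho-a-1$ elements of $J$, and pass to the quotient of $V$ by their vectors. This quotient is a plane, and the remaining vectors are pairwise independent in it. In suitable coordinates they are $\mu_t(1,z_t)$, with $\mu_t\ne0$ and distinct $z_t$. Inequality (2) becomes
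$$|z_r-z_{t'}|\,|z_t-z_s|\ \ge\ Q\,|z_r-z_t|\,|z_{t'}-z_s|. \tag{3}$$

Take a monotone subsequence of length $2Q+2$ and renumber it $z_1,\dots,z_{2Q+2}$. Let its smallest consecutive gap lie between $z_i$ and $z_{i+1}$. Since (3) is unchanged when the order is reversed, we may assume $i\le Q+1$. Choose
$$(r,t,t',s)=(i,\ i+1,\ 2Q+1,\ 2Q+2).$$
Then $|z_r-z_{t'}|\ge Q|z_r-z_t|$ and $|z_t-z_s|\ge|z_{t'}-z_s|$. So (3) holds, a contradiction. Hence every $(\rho+2)$-subset of $J$ passes all tests.

Let $I$ consist of $m$ elements of $J$ that avoid its first $D$ and last $D$ elements. Let $r_1<\dots<r_{\rho-1}$ be the first elements of $J$, and $s_2<\dots<s_\rho$ the last. Define
$$g_a(v)=\det(v_{r_1},\dots,v_{r_{a-1}},\,v,\,v_{s_{a+1}},\dots,v_{s_\rho}),\qquad a=1,\dots,\rho.$$
These functions are nonzero at $v_t$ for $t\in I$. With $r_\rho$ any element of $I$, the matrix $(g_a(v_{r_{a'}}))$ is triangular with nonzero diagonal, so they form a basis. Finally, test $a$ for the indices $r_1,\dots,r_a,t,t',s_{a+1},\dots,s_\rho$ is exactly (1). ∎

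**Lemma 2.** Let $0<\eta<1$, and let $(v_t)_{t\in I}$ be $Q$-separated in $\mathbb R^D$ with $Q>(D/\eta)^2$. Fix reals $c_1,\dots,c_\rho$. For all but $\binom D2$ indices $t\in I$ there is a *dominant* index $a$, meaning that
$$\sum_{a'\ne a}|c_{a'}g_{a'}(v_t)|\le\eta\,|c_ag_a(v_t)|.$$

**Proof.** Take $a<a'$ with $c_ac_{a'}\neq0$. By (1), the ratio $|c_{a'}g_{a'}(v_t)|/|c_ag_a(v_t)|$ grows by a factor of at least $Q$ from each $t$ to the next. It therefore lies in $[\eta/D,\,D/\eta]$ for at most one $t$. Exclude these indices, at most one for each pair. At every other $t$, the largest term is at least $D/\eta$ times each of the others. ∎

**Lemma 3.** For all $K,j,m$ and $0<\eta<1$ there is $M$ with the following property. Given $K$ sequences of $M$ vectors in $\mathbb R^j$, there is a set $I$ of $m$ indices, and for each sequence $(u_t)$ a vector $u^*$, such that every affine function $\varphi:\mathbb R^j\to\mathbb R$ satisfies
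$$|\varphi(u^*)|\le\frac{1+\eta}{1-\eta}\,|\varphi(u_t)|$$
for all but at most $j^2$ indices $t\in I$.

**Proof.** Put $v_t=(u_t,1)$ and $D=j+1$, so that $\binom D2\le j^2$. Apply Lemma 1, with $Q>(D/\eta)^2$, to obtain $Kj^2+mD^K$ indices.

For each sequence write the last coordinate, as a function on $V$, in the form $\sum_a\lambda_ag_a$. Apply Lemma 2 to these coefficients and delete the exceptional indices, at most $Kj^2$ in total. Among the rest there is a set $I$ of $m$ indices on which each sequence has a constant dominant index.

Fix a sequence and let $a$ be that index. The last coordinate of $v_t$ is 1, so
$$|\lambda_ag_a(v_t)|\ge\frac1{1+\eta}\qquad(t\in I).$$
In particular $\lambda_a\ne0$. Define $v^*\in V$ by $g_a(v^*)=1/\lambda_a$ and $g_{a'}(v^*)=0$ for $a'\ne a$. Its last coordinate is 1, so $v^*=(u^*,1)$ for some $u^*$.

An affine function $\varphi(u)$ is a linear function of $(u,1)$. On $V$ write it as $\sum_{a'}c_{a'}g_{a'}$. Then $\varphi(u^*)=c_a/\lambda_a$. By Lemma 2, all but $j^2$ indices $t\in I$ satisfy
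$$
|\varphi(u_t)|\ge(1-\eta)\max_{a'}|c_{a'}g_{a'}(v_t)|\ge(1-\eta)|c_ag_a(v_t)|\ge\frac{1-\eta}{1+\eta}\,|\varphi(u^*)|. \qquad ∎
$$

**Lemma 4.** For all $k,j,d,\epsilon,m$ there is $M$ with the following property. From any solutions $C_1,\dots,C_M$ one can compute a set $I$ of $m$ indices and a solution $C^*$ such that every $x\in\mathbb R^d$ satisfies
$$\mathrm{dist}(x,C^*)\le(1+\epsilon)\,\mathrm{dist}(x,C_t)$$
for all but at most $kdj^2$ indices $t\in I$. Both $M$ and the time are bounded by a tower of height $j+O(1)$ topped by a polynomial in $k,d,m,1/\epsilon$.

**Proof.** Let $\eta=\epsilon/8$, and let $P_{t,c}$ be the orthogonal projector on the $c$th subspace $F_{t,c}$ of $C_t$. Divide $[-1,1]$ into intervals of length at most $\eta/d$, and classify the solutions by the intervals that contain the entries of their projectors. There are at most $(2d/\eta+1)^{kd^2}$ classes. Keep a largest class and fix a member $t_0$. Within this class, $\|P_{t,c}-P_{t_0,c}\|\le\eta$ for all $c$.

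Fix $c$, and write $x=(x',x'')$ in orthonormal coordinates of $F_{t_0,c}$ and its orthogonal complement. A vector $x\in F_{t,c}$ satisfies $\|x''\|\le\eta\|x\|$. Therefore $F_{t,c}$ is the graph $x''=A_{t,c}x'$ of a $(d-j)\times j$ matrix with $\|A_{t,c}\|^2\le\eta^2/(1-\eta^2)$. The map $x\mapsto x''-A_{t,c}x'$ vanishes on $F_{t,c}$ and has norm at most $(1-\eta^2)^{-1/2}$. Hence, for every $x$,
$$\|x''-A_{t,c}x'\|\le\frac{\mathrm{dist}(x,F_{t,c})}{1-\eta}. \tag{4}$$

As $t$ varies, the rows of these matrices form $K=k(d-j)$ sequences in $\mathbb R^j$. Apply Lemma 3 to them. Assemble the resulting rows into matrices $A_c^*$, let $F_c^*$ be the graph of $A_c^*$, and put $C^*=(F_1^*,\dots,F_k^*)$.

Now fix $x$. Each coordinate of $x''-Ax'$ is an affine function of one row of $A$. So all but $Kj^2$ indices $t\in I$ satisfy, for every $c$,
$$
\mathrm{dist}(x,F_c^*)\le\|x''-A_c^*x'\|\le\frac{1+\eta}{1-\eta}\,\|x''-A_{t,c}x'\|\le\frac{1+\eta}{(1-\eta)^2}\,\mathrm{dist}(x,F_{t,c}),
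$$
where the last step is (4). The factor is at most $1+\epsilon$. Taking the minimum over $c$ proves the inequality.

Ramsey's theorem was used once, for subsets of size $j+3$. The number of colors, the size of the monochromatic set, and the number of classes are at most exponential in a polynomial of $k,d,m,1/\epsilon$. The monochromatic set can be found by exhaustive search, and the remaining steps are linear algebra. This gives the stated bounds. ∎

### Solving a sample

Let $N\ge N_0=\lceil 3d(j+1)^2/\epsilon\rceil$. For point indices $i_0,i_1,\dots,i_l$ with $0\le l\le j$, put
$$R'=\delta_{i_0}\big(\mathrm{span}(x_{i_1},\dots,x_{i_l})\big),\qquad \sigma=\frac{\epsilon R'}{Nd(j+1)^2}.$$
The *candidates* generated by these indices are the subspaces
$$\mathrm{span}(x_{i_1}+\sigma\zeta_1,\dots,x_{i_l}+\sigma\zeta_l),\qquad \zeta_a\in\mathbb Z^d,\quad\|\zeta_a\|_\infty\le N^2d(j+1)^2/\epsilon.$$
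Each coordinate of $\zeta_a$ has at most $N^3$ values, and $N$ points give at most $(N+1)^{j+1}\le N^{2dj}$ index tuples. Put $\kappa=5kdj$. Then $N$ points generate at most $N^\kappa$ *candidate solutions*, that is, $k$-tuples of candidates. If $N\le n$, all $n$ points generate at most $n^\kappa$.

**Lemma 5.** Let $S$ be a nonempty multiset of at most $N$ indices, and let $F$ minimize $\|(\delta_i(F))_{i\in S}\|_p$, where $1\le p\le\infty$. Some candidate generated by $S$ is within a factor $1+\epsilon$ of this minimum.

**Proof.** Let $P$ project on $F$, and put $R=\max_{i\in S}\delta_i(F)$. Among the vectors $Px_i$, $i\in S$, choose a basis $Px_{i_1},\dots,Px_{i_l}$ of their span that has maximum volume. By Cramer's rule, each $i\in S$ has
$$Px_i=\sum_ac_{ia}Px_{i_a},\qquad|c_{ia}|\le1. \tag{5}$$

Let $U=\mathrm{span}(x_{i_1},\dots,x_{i_l})$, and let $i_0\in S$ maximize $\delta_i(U)$, so that $R'=\max_{i\in S}\delta_i(U)$. Since $\|x_{i_a}-Px_{i_a}\|\le R$, equation (5) gives $R'\le(j+1)R$. The optimality of $F$ gives $R\le NR'$. If $R'=0$, then $U$ is a candidate of cost zero.

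Otherwise, the bound $R\le NR'$ lets us choose each $\zeta_a$ so that $x_{i_a}+\sigma\zeta_a$ is within $\sigma\sqrt d$ of $Px_{i_a}$. By (5), the resulting candidate $F'$ satisfies
$$\delta_i(F')\le\delta_i(F)+j\sigma\sqrt d\le\delta_i(F)+\epsilon R/N\qquad(i\in S).$$
The norm therefore grows by at most $\epsilon R$, and $R$ is at most the minimum. ∎

**Lemma 6.** Let $w$ be a positive probability vector on the points, and let $0<\gamma<1$. Put $\alpha=\epsilon\gamma/6$, and let $N$ be an integer with
$$\max\{N_0,\ (\kappa+3)\alpha^{-2}\ln n\}\le N\le n.$$
In time $O(n+N\log n+N^{\kappa+1})$ one can compute a solution $C$ and a set $O$ such that, with probability at least $1-1/n$,
$$w(O)\le\gamma,\qquad\|(\delta_i(C))_{i\notin O}\|_p\le(1+\epsilon)^2\,\mathrm{OPT}.$$
The constant in the time bound depends only on $k$ and $d$.

**Proof.** Suppose first that $p$ is finite. Multiply $x_i$ and $h_i$ by $w_i^{-1/p}$, and generate candidates from these rescaled points. Because the subspaces are linear, the $p$th power of the rescaled loss is
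$$r_i(C)=\delta_i(C)^p/w_i.$$
Let $G_C(\tau)=w\{i:r_i(C)>\tau\}$. Then $\int_0^\infty G_C=\mathrm{cost}(C)^p$.

Draw $N$ independent indices from $w$, and let $\hat G_C$ be the empirical version of $G_C$. Consider an optimal solution $C_{\rm opt}$ and the at most $n^\kappa$ candidate solutions generated by all the points. Each of them defines at most $n$ nonempty sets of the form $\{i:r_i(C)>\tau\}$. By Hoeffding's inequality and a union bound, all these solutions satisfy
$$|G_C(\tau)-\hat G_C(\tau)|\le\alpha\quad\text{for all }\tau, \tag{6}$$
except with probability $4n^{\kappa+1}e^{-2N\alpha^2}\le1/n$. Assume (6).

Let $T(C)$ be $1/N$ times the sum of the sampled values $r_i(C)$, after the $\lceil\alpha N\rceil$ largest are deleted. With $\beta=\lceil\alpha N\rceil/N\in[\alpha,2\alpha]$,
$$T(C)=\int_0^\infty(\hat G_C(\tau)-\beta)_+\,d\tau.$$
By (6), $T(C_{\rm opt})\le\mathrm{OPT}^p$.

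The algorithm returns the candidate solution $C$, generated by the sample, with the smallest value $T=T(C)$. Partition the sample points retained by $C_{\rm opt}$ according to their nearest subspace, and apply Lemma 5 to each nonempty part. This shows that
$$T\le(1+\epsilon)^p\,\mathrm{OPT}^p.$$
Using (6) again,
$$\int_0^\infty(G_C(\tau)-3\alpha)_+\,d\tau\le T. \tag{7}$$

Put $\tau_0=\epsilon T/(3\alpha)$ and $O=\{i:r_i(C)>\tau_0\}$. Then
$$\sum_{i\notin O}\delta_i(C)^p\le\int_0^{\tau_0}G_C\le T+3\alpha\tau_0=(1+\epsilon)T,$$
which gives the bound on the norm.

If $T>0$, then (7) and the monotonicity of $G_C$ give
$$w(O)=G_C(\tau_0)\le3\alpha+T/\tau_0\le6\alpha/\epsilon=\gamma.$$
If $T=0$, then (7) and right continuity give $w(O)=G_C(0)\le3\alpha\le\gamma$.

For $p=\infty$, do not rescale, and put $r_i(C)=\delta_i(C)$. Statement (6) holds as before. Return the candidate solution generated by the sample whose largest sampled loss $T$ is smallest, and put $O=\{i:\delta_i(C)>T\}$. Lemma 5 gives $T\le(1+\epsilon)\mathrm{OPT}$. Since $\hat G_C(T)=0$, we have $w(O)\le\alpha\le\gamma$.

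Sampling takes time $O(n+N\log n)$. Each candidate solution is evaluated in time $O(N)$, and $O$ is found in one pass over the data. ∎

**Theorem 1.** For $1\le p\le\infty$, the linear variant with offsets can be solved within a factor $(1+\epsilon)^4$, with probability at least $5/6$, in time $f_1(k,j,d,\epsilon)\,n$.

**Proof.** Put
$$s=kdj^2,\qquad q=6(\kappa+1),\qquad m=\lceil2(s+q)/\epsilon\rceil,$$
and take $M$ from Lemma 4. None of these numbers depends on $n$. Let $B=\lceil n^{1/(3\kappa+3)}\rceil$ and $\gamma=1/B$, and let $N$ be the smallest integer that meets the lower bound in Lemma 6. Then $N=O(B^2\log n)$. So there is $n_0=n_0(k,j,d,\epsilon)$ such that all $n\ge n_0$ satisfy
$$N^{\kappa+1}\le n,\qquad 2^M\le n,\qquad 6M\le n.$$

If $n<n_0$, use $\max(n,N_0)$ in place of $N$ and try all candidate solutions. By Lemma 5, applied to the optimal clusters, the best one is a $(1+\epsilon)$-approximation. The time depends only on the parameters.

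If $n\ge n_0$, perform Step 3, applying Lemma 6 to the normalized weights with a fresh sample in each round. Each round takes time $O(n)$. All rounds succeed with probability at least $1-M/n\ge5/6$, and we assume that they do.

A round multiplies the total weight by at most $1+(B-1)\gamma\le2$. The final total is therefore at most $2^Mn\le n^2$. A point that belongs to $q_i$ of the sets $O_t$ has final weight $B^{q_i}$. Hence
$$q_i\le\frac{2\ln n}{\ln B}\le q.$$

Apply Lemma 4 to obtain $I$ and $C^*$. For every point $i$, at least $m-s-q$ indices $t\in I$ satisfy both
$$i\notin O_t\qquad\text{and}\qquad\delta_i(C^*)\le(1+\epsilon)\,\delta_i(C_t).$$
For $p=\infty$, one such index gives $\delta_i(C^*)\le(1+\epsilon)^3\mathrm{OPT}$. For finite $p$, average over these indices and sum over the points:
$$
\mathrm{cost}(C^*)^p\le\frac{(1+\epsilon)^p}{m-s-q}\sum_{t\in I}\sum_{i\notin O_t}\delta_i(C_t)^p
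\le\frac{m}{m-s-q}\,(1+\epsilon)^{3p}\,\mathrm{OPT}^p.
$$
Since $m/(m-s-q)\le1+\epsilon$, the theorem follows. ∎

By Lemma 4, the numbers $M$, $n_0$ and $f_1$ are all bounded by towers of height $j+O(1)$ topped by a polynomial in $k,d,1/\epsilon$.

### Flats and high dimension

From here on the input has no offsets.

**Lemma 7.** Let $R=\max_i\|x_i\|>0$, $b=4R/\epsilon$, and $\hat x_i=(x_i,b)$.

1. For every $j$-flat $F\subset\mathbb R^d$ there is a $(j+1)$-subspace $L\subset\mathbb R^{d+1}$ with $\mathrm{dist}(\hat x_i,L)\le\mathrm{dist}(x_i,F)$ for all $i$.
2. From every $(j+1)$-subspace $L$ one can compute a $j$-flat $F$ with $\mathrm{dist}(x_i,F)\le(1+\epsilon)\,\mathrm{dist}(\hat x_i,L)$ for all $i$.

**Proof.** For Part 1 take the span of $F\times\{b\}$.

For Part 2, let $e$ be the last unit vector, let $P$ project on $L$, and put $\omega=\|e-Pe\|$. If $\omega>\epsilon/2$, then $\mathrm{dist}(\hat x_i,L)\ge b\omega-R\ge R$ for all $i$. In this case any flat through the origin will do.

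Otherwise let $F=\{y:(y,b)\in L\}$. The vector $v=Pe/\|Pe\|^2$ lies in $L$, has last coordinate 1, and satisfies $\|v\|^2=1/(1-\omega^2)$. In particular $F$ is a $j$-flat. Let $r=\hat x_i-P\hat x_i$. Its last coordinate $r_0=r^T(e-Pe)$ satisfies $|r_0|\le\omega\|r\|$. The point $P\hat x_i+r_0v$ lies in $F\times\{b\}$, and $r\perp v$. Therefore
$$\mathrm{dist}(x_i,F)^2\le\|r\|^2+r_0^2\|v\|^2\le\frac{\|r\|^2}{1-\omega^2}\le(1+\epsilon)^2\|r\|^2. \qquad ∎$$

**Lemma 8.** Let $p$ be finite. In time $f_2(k,j,\epsilon,p)\,nd$ one can find a subspace $Z$ of dimension at most $kj\lceil3(4/\epsilon)^{p+2}\rceil$ that, with probability at least $5/6$, contains a solution of the linear variant with cost at most $(1+\epsilon)\mathrm{OPT}$.

**Proof.** We may assume $d>kj$. Put $\theta=\epsilon/4$, $\eta=\theta^{p+2}/3$, $L=\lceil1/\eta\rceil$, and $\Phi(U)=\sum_i\mathrm{dist}(x_i,U)^p$.

Start with $Z_0=\{0\}$. For $l=0,\dots,L$, project the points on $Z_l^\perp$, run the algorithm of Shyamalkumar and Varadarajan with dimension $kj$, and add its output to $Z_l$ to get $Z_{l+1}$. Repeat each call and keep the best output, so that all calls succeed with probability at least $5/6$. Return $Z=Z_L$.

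Let $V$ be the span of an optimal solution $C_{\rm opt}$. Then $\dim V\le kj$ and $\Phi(V)\le\mathrm{OPT}^p$. Comparing each output with the projection of $V$ on $Z_l^\perp$ gives
$$\Phi(Z_{l+1})\le(1+\eta)\,\Phi(Z_l+V).$$
In particular $\Phi(Z_1)\le2\,\mathrm{OPT}^p$. So some $l\in\{1,\dots,L\}$ has $\Phi(Z_l)-\Phi(Z_{l+1})\le2\eta\,\mathrm{OPT}^p$. For this $l$,
$$\Phi(Z_l)-\Phi(Z_l+V)\le3\eta\,\mathrm{OPT}^p. \tag{8}$$

Put $a_i=\mathrm{dist}(x_i,Z_l)$, $b_i=\mathrm{dist}(x_i,Z_l+V)$, and $\Delta_i=\sqrt{a_i^2-b_i^2}$. If $\Delta_i>\theta a_i$, then $b_i^p\le(1-\theta^2/2)a_i^p$, and so $\Delta_i^p\le a_i^p\le2(a_i^p-b_i^p)/\theta^2$. Treating the indices with $\Delta_i\le\theta a_i$ separately and using (8),
$$\sum_i\Delta_i^p\le\Big(2\theta^p+\frac{6\eta}{\theta^2}\Big)\mathrm{OPT}^p=4\theta^p\,\mathrm{OPT}^p\le(\epsilon\,\mathrm{OPT})^p.$$

Let $P$ and $P'$ project on $Z_l$ and $Z_l+V$. Every $y\in V$ satisfies
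$$\|x_i-Py\|^2=a_i^2+\|P(x_i-y)\|^2\le a_i^2+\|P'(x_i-y)\|^2=\|x_i-y\|^2+\Delta_i^2.$$
Projecting $C_{\rm opt}$ on $Z_l\subseteq Z$ thus increases the distance of $x_i$ by at most $\Delta_i$. By the triangle inequality in $\ell_p$, it increases the cost by at most $\epsilon\,\mathrm{OPT}$. ∎

**Corollary 1.** For finite $p$, both variants of projective clustering have a $(1+\epsilon)$-approximation in time $f(k,j,\epsilon,p)\,nd$, with success probability at least $2/3$.

**Proof.** The problem is trivial if all points are zero, if $j\ge d$, or if $j=0$ in the linear variant. Otherwise, Lemma 7 reduces the affine variant to the linear one and loses a factor $1+\epsilon$.

Compute $Z$ by Lemma 8. Replace each point by its projection on $Z$, in an orthonormal basis of $Z$, and give it the offset $h_i=\mathrm{dist}(x_i,Z)$. For $F\subseteq Z$, the value $\delta_i(F)$ is exactly the original distance. If $\dim Z\le j$, use $Z$ for all $k$ subspaces. Otherwise apply Theorem 1 in $Z$, whose dimension is bounded independently of $n$ and $d$.

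The total factor is at most $(1+\epsilon)^6$, and the failure probability is at most $1/3$. Run the algorithm with $\epsilon/12$ in place of $\epsilon$. ∎

**Corollary 2.** For $p=\infty$, both variants have a $(1+\epsilon)$-approximation in time $f(k,j,\epsilon,d)\,n$, with success probability at least $2/3$.

**Proof.** Use Lemma 7 and Theorem 1 with zero offsets, and rescale $\epsilon$. ∎

**Corollary 3.** For $1\le p\le\infty$, mixed linear regression has a $(1+\epsilon)$-approximation in time $f(k,d,\epsilon,p)\,n$, with success probability at least $2/3$.

**Proof.** Put $\delta_i(u)=|y_i-u^Tx_i|$, and use the constants above with $(j,d)$ replaced by $(d,d+1)$. The proofs of Lemma 6 and Theorem 1 need three properties of the loss.

The first is that scaling a data point scales its loss, which is clear. The second is merging. Since $y_i-u^Tx_i$ is affine in $u$, Lemma 3 with $K=k$ and $\eta=\epsilon/8$ replaces Lemma 4.

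The third is the candidate set of Lemma 5. Given $i_0$ and independent $x_{i_1},\dots,x_{i_l}$, let $u^0$ be the minimum norm solution of $u^Tx_{i_a}=y_{i_a}$, $a\le l$, and put $R'=\delta_{i_0}(u^0)$. The candidates are the minimum norm solutions of
$$u^Tx_{i_a}=y_{i_a}+\sigma\zeta_a,\qquad a\le l,$$
with $\sigma$ as before and integers $\zeta_a$ in the same range. The same counting bounds hold.

Let $u$ be optimal for a multiset $S$, with largest error $R$. Choose a basis of maximum volume among the $x_i$, $i\in S$, and let $i_0\in S$ maximize $\delta_i(u^0)$. Every $x_i$ with $i\in S$ is a combination of this basis with coefficients in $[-1,1]$, so $R'\le(d+1)R$. Optimality gives $R\le NR'$. Some candidate therefore matches the predictions of $u$ on the basis to within $\sigma$. It changes every error on $S$ by at most $d\sigma\le\epsilon R/N$, as required. Rescaling $\epsilon$ completes the proof. ∎
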